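\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lknown}{\mathbf{L}_{\mathrm{known}}}
\newcommand{\Lfull}{\mathbf{L}_{\mathrm{full}}}
\newcommand{\Regret}{\mathbf{Regret}}
\newcommand{\Loss}{\mathbf{FairnessLoss}}

\title{A Short Proof for Online Learning\\ with an Unknown Fairness Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillen, Jung, Kearns and Roth showed that an efficient linear contextual bandit algorithm can achieve $\tilde O(\sqrt T)$ regret to the best individually fair policy, with logarithmically many significant fairness violations, when the fairness metric is an unknown Mahalanobis distance and the learner is told only which pairs it treated unfairly. We give a short, self-contained proof of their theorem. Our learner keeps one polytope of candidate metrics, acts as though its center were correct, and slightly loosens the constraints that come from reported violations. A convexity argument shows that in all but logarithmically many rounds the learner is nearly fair and loses nothing by not knowing the metric. We need neither a contextual search subroutine nor a sensitivity analysis of linear programs. The regret bound also improves: it does not depend on the number of actions, and it has no term linear in $T$.
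\end{abstract}

\section{Introduction}

Individual fairness, as formulated by Dwork et al.~\cite{DHPRZ}, limits how differently two people may be treated in terms of the distance between them. It protects each person, which constraints on group averages do not. The obstacle to using it is that someone has to supply the distance.

Gillen, Jung, Kearns and Roth~\cite{GJKR} proposed learning the distance from an auditor who points out unfairly treated pairs but gives no numbers. They proved that for Mahalanobis distances this costs a linear contextual bandit learner very little. The problem is hard because the learner cannot tell when it has made a serious mistake. A reported violation may be tiny, and a round without complaints may hide a large loss of reward caused by excess caution.

Their proof has two layers. The lower layer is the Projected Volume algorithm of Lobel, Paes Leme and Vladu~\cite{LPV} for contextual search. Its analysis uses cylindrification, together with directional, approximate and projected versions of Gr\"unbaum's theorem. The upper layer runs a copy of that algorithm for each pair of actions, rolls back the copies that cannot be given feedback, and bounds the sensitivity of a linear program to errors in its tight constraints. In this paper we replace both layers by one direct argument.

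\subsection{Our Results and Techniques}

There are $T$ rounds and $k$ actions, with adversarial contexts in $\R^d$. The unknown distance is $\|Ax-Ax'\|_2$, where $\|A^\top A\|_F\le B$. The main result of \cite{GJKR} (their Theorems 3 and 4) is an efficient algorithm that violates fairness by more than $\epsilon$ on $O(k^2d^2\log(dB/\epsilon))$ pairs in total and, with probability $1-\delta$, has regret
\[
O\bigl(k^2d^2\log(dB/\epsilon)+k^3\epsilon T+d\sqrt T\log(T/\delta)\bigr).
\]
We prove the following statement, which contains theirs.

\medskip\noindent
\textbf{Theorem} (Informal): In the same model, for every $\epsilon>0$, a polynomial-time algorithm has both of these properties.
\begin{enumerate}
\item (Learning) With probability $1-\delta$, its regret to the best fair policy is
$O\bigl(d^2\log(dB/\epsilon)+d\sqrt T\log(T/\delta)\bigr)$. (Theorem~\ref{thm:regret}.)
\item (Fairness) With probability $1$, violations larger than $\epsilon$ occur in only $O(d^2\log(dB/\epsilon))$ rounds, and hence on $O(k^2d^2\log(dB/\epsilon))$ pairs in total. (Theorem~\ref{thm:fair}.)
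\end{enumerate}

The learner keeps a polytope $K^t$ of candidates for $G^*=A^\top A$ and optimizes as though its center $\hat G^t$ were the truth. The proof asks one question about each round: for $\lambda=1/(20d^2)$, can we write
\[
\hat G^t=(1-\lambda)G+\lambda G^*\qquad\text{with } G\in K^{t+1}\,?
\]
If we cannot, then a slightly shrunken copy of $K^{t+1}$ misses the center of $K^t$. The polytope has then lost a constant fraction of its size, which can happen only logarithmically often. If we can, then near-fairness follows by linearity. Moreover, moving the learner's distribution a $\lambda$ fraction of the way toward any fair distribution keeps it feasible for the learner's own program. Since it was optimal for that program, no fair distribution has a better objective value.

This dichotomy (Lemmas~\ref{lem:bad} and~\ref{lem:good}) is our contribution. The other ingredients are a classical inequality for inscribed ellipsoids and two standard estimates for ridge regression, and we prove all three. Apart from textbook facts, we rely on an outside result only for running time: a nearly largest ellipsoid in a polytope can be found efficiently.

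\subsection{Additional Related Work}

We know of no other proof of the theorem of \cite{GJKR}. Bechavod, Jung and Wu~\cite{BJW}, Bechavod and Roth~\cite{BR} and Bechavod~\cite{Bec} allow weaker auditors and general similarity functions. They obtain sublinear, rather than logarithmic, bounds on violations, with a different benchmark. Xue et al.~\cite{Xue} study contextual bandits under a known Lipschitz constraint.

There are later approaches to contextual search. Paes Leme, Podimata and Schneider~\cite{PPS} obtain the optimal mistake bound by updating densities, although their polynomial-time guarantee is stated for a different loss. Cosson et al.~\cite{Cos} efficiently bound the expected total absolute error, which by itself gives a number of $\epsilon$-mistakes polynomial in $1/\epsilon$. Substituting a new subroutine for that of \cite{LPV} would in any case leave the upper layer of the proof in place.

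Several of our tools are borrowed. The linearization of squared distances, and the linear program with estimated distances and optimistic rewards, come from \cite{GJKR}. Measuring a polytope by its largest inscribed ellipsoid is the method of Tarasov, Khachiyan and Erlikh~\cite{TKE}. Lemma~\ref{lem:ellipsoid} and the idea of its proof belong to that work and to Khachiyan~\cite{Kha}. The sharp constant for central cuts was found recently~\cite{ZZL}, but we do not need it. Centers of inscribed ellipsoids are used for online learning in \cite{Gol,BS}. Loosened cuts are used to tolerate noise by Cohen, Lobel and Paes Leme~\cite{CLP}, and to tolerate drift in \cite{FR}. That nearly central cuts still make progress is also used in \cite{LPV}. Shrinking a body toward the optimum is a familiar step in the analysis of cutting-plane methods~\cite{Bub}. Section~\ref{sec:ci} follows Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite{APS}.

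\section{Model and Preliminaries}

The model is that of \cite{GJKR}. Unmarked vector norms are Euclidean, and $\|x\|_M=\sqrt{x^\top Mx}$.

\subsection{Linear Contextual Bandits}

An unknown vector $\theta\in\R^d$ satisfies $\|\theta\|\le1$. In round $t=1,\dots,T$, an adversary who knows the past presents contexts $x^t_1,\dots,x^t_k\in\R^d$ of norm at most $1$. The learner chooses $\pi^t\in P$ and takes action $i$ with probability $\pi^t_i$. Here $P=\{p\in\R^k_{\ge0}:\sum_ip_i\le1\}$, and leftover probability means taking no action. Everything below holds unchanged if $P$ is the probability simplex instead.

Action $i$ has mean reward $\bar r^t_i=\ip{\theta}{x^t_i}\in[-1,1]$. Let $z^t$ be the context of the action taken. The learner observes $r^t=\ip{\theta}{z^t}+\xi^t$. Conditionally on everything up to and including the choice of action, the noise satisfies $\E[e^{s\xi^t}]\le e^{s^2/2}$ for all $s\in\R$. If no action is taken, we set $z^t=0$ and $r^t=\xi^t=0$.

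\subsection{Fairness Constraints and Feedback}

For each pair $i<j$, let $\bar d^t_{ij}$ be the unknown distance between $x^t_i$ and $x^t_j$.

\begin{definition}
A vector $p\in P$ is \emph{fair} in round $t$ if $|p_i-p_j|\le\bar d^t_{ij}$ for all pairs. It is \emph{$\epsilon$-unfair} on $(i,j)$ if $|p_i-p_j|>\bar d^t_{ij}+\epsilon$.
\end{definition}

After acting, the learner receives from a fairness oracle the set
\[
S^t=\{(i,j):|\pi^t_i-\pi^t_j|>\bar d^t_{ij}\}.
\]
For a learner $\mathbf L$, we write $\Loss(\mathbf L,T,\epsilon)$ for the number of triples $(t,i,j)$ such that $\pi^t$ is $\epsilon$-unfair on $(i,j)$.

\subsection{Regret to the Best Fair Policy}

For $a\in\R^k$ and nonnegative numbers $c=(c_{ij})$, let $\pi(a,c)$ be an optimal solution of
\[
LP(a,c):\qquad \max_{p\in P}\ \ip{a}{p}\quad\text{subject to}\quad |p_i-p_j|\le c_{ij}\ \text{ for all } i<j .
\]
The uniform distribution is always feasible. The best fair policy plays $\pi^{*t}=\pi(\bar r^t,\bar d^t)$, and
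\[
\Regret(\mathbf L,T)=\sum_{t=1}^T\ip{\bar r^t}{\pi^{*t}-\pi^t}.
\]
Each term is at most $2$.

\subsection{Mahalanobis Distance}

We assume $\bar d^t_{ij}=\|A(x^t_i-x^t_j)\|$ for an unknown matrix $A$ of any rank, and write $G^*=A^\top A$. The learner is given a bound $B\ge\|G^*\|_F$.\footnote{The same bound is needed to scale the subroutine in \cite[Section 3.2]{GJKR}, whose results are stated with $B=\|G^*\|_F$. Our explicit bounds hold for all $B,\epsilon>0$. In $O(\cdot)$ expressions we take $B\ge1$, $\epsilon\le1/2$ and $T\ge2$.}
We identify the space of all $d\times d$ matrices, with the Frobenius norm, with $\R^{d^2}$. Define
\[
q^t_{ij}(G)=(x^t_i-x^t_j)^\top G\,(x^t_i-x^t_j),\qquad \Delta_{ij}(p)=(p_i-p_j)^2 .
\]
Then $q^t_{ij}$ is linear and $\Delta_{ij}$ is convex. The fairness constraint on $(i,j)$ reads $\Delta_{ij}(p)\le q^t_{ij}(G^*)$.

\section{Warmup: The Known Objective Case}

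\subsection{Outline of the Solution}

In this section the learner is handed an objective $a^t\in\R^k$ in each round. When $\theta$ is known we take $a^t=\bar r^t$. The lemmas hold for every sequence of contexts and objectives, however chosen, so Section~\ref{sec:full} can use them as they stand. We first define the size and center of a polytope. We then show that few rounds are bad, and that the remaining rounds are nearly fair and cost nothing.

\subsection{The Distance Estimator}

For a convex body $K\subset\R^m$, let $\Phi(K)$ be the largest volume of an ellipsoid contained in $K$. Volume is normalized so that the unit ball $\ball$ has volume $1$. The function $\Phi$ is monotone under inclusion and invariant under translation, and $\Phi(sK)=s^m\Phi(K)$ for $s>0$. Our estimate of $G^*$ will be the center of a nearly largest inscribed ellipsoid. We need one property of this choice.

\begin{lemma}[\cite{TKE,Kha}]\label{lem:ellipsoid}
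Let $E,E'\subseteq K$ be ellipsoids such that $E'$ does not contain the center of $E$. Then $\vol(E)\vol(E')\le\frac89\Phi(K)^2$.
\end{lemma}

\begin{proof}
The claim is affine invariant, so we may assume that $E=y+D\ball$ and $E'=-y+D^{-1}\ball$ with $D$ positive diagonal. (Make $E'$ a unit ball, rotate so that $E$ is a translate of $D^2\ball$, apply $D^{-1}$, and put the origin midway between the centers.) Now $\vol(E)\vol(E')=1$, and we must show that $\Phi(K)^2\ge9/8$.

The support function $h(v)=\max_{x\in K}\ip{v}{x}$ satisfies
\[
h(v)-\ip{y}{v}\ge\|Dv\|,\qquad h(v)+\ip{y}{v}\ge\|D^{-1}v\|.
\]
Adding these gives $h(v)\ge\|\frac12(D+D^{-1})v\|$. Multiplying them and using $\|Dv\|\|D^{-1}v\|\ge\|v\|^2$ gives $h(v)^2\ge v^\top(I+yy^\top)v$. Hence $K$ contains both $\frac12(D+D^{-1})\ball$ and $(I+yy^\top)^{1/2}\ball$.

Let $s$ be the largest entry of $D$. Every diagonal entry of $\frac12(D+D^{-1})$ is at least $1$, so
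\[
\Phi(K)^2\ge\max\bigl\{\tfrac14(s+1/s)^2,\ 1+\|y\|^2\bigr\}.
\]
If $s^2\ge2$, the first term is at least $9/8$. Otherwise the second is, because $y\notin E'$ means $\|2Dy\|>1$, and so $\|y\|^2>1/(4s^2)>1/8$.
\end{proof}

\subsection{The Algorithm}

Fix $\epsilon>0$ and set
\[
\lambda=\frac1{20d^2},\qquad \eta=\lambda\epsilon^2,\qquad
N=19d^2\ln\Bigl(8d+\frac{160d^3B}{\epsilon^2}\Bigr)=O\Bigl(d^2\log\frac{dB}{\epsilon}\Bigr).
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Start with the cube $K^1=[-B-\eta,\,B+\eta]^{d\times d}$. In round $t$, given the contexts and an objective $a^t$:
\begin{enumerate}
\item Let $\hat G^t$ be the center of an ellipsoid $E^t\subseteq K^t$ with $\vol(E^t)\ge0.99\,\Phi(K^t)$.
\item Set $\hat d^t_{ij}=\sqrt{\max\{0,q^t_{ij}(\hat G^t)\}}$ and play $\pi^t=\pi(a^t,\hat d^t)$.
\item Receive $S^t$. Let $K^{t+1}$ be the set of all $G\in K^t$ such that
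\begin{align*}
q^t_{ij}(G)&\le\Delta_{ij}(\pi^t)+\eta &&\text{for all }(i,j)\in S^t,\\
q^t_{ij}(G)&\ge\Delta_{ij}(\pi^t) &&\text{for all }(i,j)\notin S^t.
\end{align*}
\end{enumerate}
\end{minipage}}
\end{center}

\begin{definition}
Round $t$ is \emph{good} if $\hat G^t\in(1-\lambda)K^{t+1}+\lambda G^*$, and \emph{bad} otherwise.
\end{definition}

The learner never needs to know which rounds are good.

\begin{lemma}\label{lem:bad}
Every $K^t$ contains $G^*$ and a ball of radius $\eta/8$. At most $N$ rounds are bad.
\end{lemma}

\begin{proof}
Suppose that $0\le v^\top Hv\le\eta$ whenever $\|v\|\le2$. Then $q^t_{ij}(G^*)\le q^t_{ij}(G^*+H)\le q^t_{ij}(G^*)+\eta$, so Step~3 never removes $G^*+H$. This applies to $H=0$. It also applies to every $H$ with $\|H-\frac\eta8I\|_F\le\frac\eta8$, since such an $H$ satisfies $0\le v^\top Hv\le\frac\eta4\|v\|^2$. All of these matrices $G^*+H$ lie in $K^1$, which proves the first claim.

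Let round $t$ be bad. The set $C=(1-\lambda)K^{t+1}+\lambda G^*$ lies in $K^t$ by convexity, and it misses the center of $E^t$. Apply Lemma~\ref{lem:ellipsoid} to $E^t$ and the largest ellipsoid in $C$:
\[
0.95\,\Phi(K^{t+1})\le(1-\lambda)^{d^2}\Phi(K^{t+1})=\Phi(C)\le\frac{8/9}{0.99}\,\Phi(K^t)\le0.9\,\Phi(K^t).
\]
So a bad round multiplies $\Phi$ by at most $18/19\le e^{-1/19}$, and no round increases it. The cube $K^1$ lies in a ball of radius $d(B+\eta)$, while $K^{T+1}$ contains a ball of radius $\eta/8$. The number of bad rounds is therefore at most $19d^2\ln\bigl(8d(B+\eta)/\eta\bigr)=N$.
\end{proof}

\begin{lemma}\label{lem:good}
If round $t$ is good, then:
\begin{enumerate}
\item $\pi^t$ is not $\epsilon$-unfair on any pair;
\item $\ip{a^t}{p}\le\ip{a^t}{\pi^t}$ for every $p\in P$ that is fair in round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat G^t=(1-\lambda)G+\lambda G^*$ with $G\in K^{t+1}$, and drop the superscript $t$. For every pair,
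\begin{equation}\label{eq:mix}
q_{ij}(\hat G)=(1-\lambda)q_{ij}(G)+\lambda q_{ij}(G^*).
\end{equation}

\emph{Fairness.} Only pairs $(i,j)\in S$ can be unfair. For such a pair $0<\Delta_{ij}(\pi)\le\hat d_{ij}^{\,2}$, so $\hat d_{ij}^{\,2}=q_{ij}(\hat G)$. By \eqref{eq:mix} and Step~3,
\[
\Delta_{ij}(\pi)\le(1-\lambda)\bigl(\Delta_{ij}(\pi)+\eta\bigr)+\lambda q_{ij}(G^*).
\]
Rearranging gives $\Delta_{ij}(\pi)\le q_{ij}(G^*)+\eta/\lambda=\bar d_{ij}^{\,2}+\epsilon^2$. Hence $|\pi_i-\pi_j|\le\bar d_{ij}+\epsilon$.

\emph{Objective value.} Let $p$ be fair, and put $p'=(1-\lambda)\pi+\lambda p\in P$. By convexity of $\Delta_{ij}$ and fairness of $p$,
\[
\Delta_{ij}(p')\le(1-\lambda)\Delta_{ij}(\pi)+\lambda q_{ij}(G^*).
\]
If $(i,j)\in S$, then $q_{ij}(G^*)<\Delta_{ij}(\pi)$, so the right side is at most $\Delta_{ij}(\pi)\le\hat d_{ij}^{\,2}$. If $(i,j)\notin S$, then $\Delta_{ij}(\pi)\le q_{ij}(G)$ by Step~3, so by \eqref{eq:mix} the right side is at most $q_{ij}(\hat G)\le\hat d_{ij}^{\,2}$. Thus $p'$ is feasible for $LP(a,\hat d)$. Optimality of $\pi$ gives $0\ge\ip{a}{p'-\pi}=\lambda\ip{a}{p-\pi}$.
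\end{proof}

Let $\Lknown$ be Algorithm~1 with $a^t=\bar r^t$.

\begin{theorem}\label{thm:known}
On every run, $\Loss(\Lknown,T,\epsilon)\le\binom k2N$ and $\Regret(\Lknown,T)\le2N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:good}, a good round has no $\epsilon$-unfair pair and has regret at most $0$. By Lemma~\ref{lem:bad}, there are at most $N$ other rounds.
\end{proof}

\paragraph{Running time.}
Suppose a polytope with $n$ inequalities lies between $\ball$ and $R\ball$. Then an inscribed ellipsoid with at least $0.99$ times the largest volume can be found deterministically in $O(n^{3.5}\log(nR))$ arithmetic operations (Anstreicher~\cite{Ans}, improving on Khachiyan and Todd~\cite{KT}). The polytope $K^t$ has $n\le2d^2+k^2t$ inequalities. One linear program finds its largest inscribed ball, and by Lemma~\ref{lem:bad}, rescaling about that ball gives $R\le16d(B+\eta)/\eta$. Step~2 is one more linear program. So $\pi^t$ is computed deterministically, in time polynomial in $d$, $k$, $t$ and $\log(B/\epsilon)$.\footnote{Like \cite{GJKR}, we describe the algorithm in real arithmetic. Precision need not grow from round to round. Round each $\hat d^t_{ij}$ up to a fixed grid, fine enough that its square rises by at most $\eta$. A vertex solution $\pi^t$ then has bit length bounded independently of $t$. The only change to the proofs is that $\epsilon^2$ becomes $2\epsilon^2$ in the first part of Lemma~\ref{lem:good}, so it suffices to run with $\epsilon/2$.}

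\section{The Full Algorithm}\label{sec:full}

\subsection{Outline of the Solution}

When $\theta$ is unknown, we run Algorithm~1 with upper confidence bounds as the objective. In a good round, Lemma~\ref{lem:good} says that $\pi^t$ has at least the optimistic value of the best fair policy. This is all that the usual analysis of optimism requires.

\subsection{Confidence Intervals}\label{sec:ci}

Fix $\delta\in(0,1)$. Let $\ell=d\ln(1+T)+\ln(2/\delta)$ and $\beta=1+\sqrt{2\ell}$, and define
\[
V^t=I+\sum_{s<t}z^s(z^s)^\top,\qquad
\tilde\theta^t=(V^t)^{-1}\sum_{s<t}r^sz^s,\qquad
w^t_i=\|x^t_i\|_{(V^t)^{-1}} .
\]
For $t\le T+1$ we have $I\preceq V^t\preceq(1+T)I$. Hence $w^t_i\le1$ and $\det V^t\le(1+T)^d$. The next two lemmas hold for any rule that chooses $\pi^t$ from the past and the current contexts.

\begin{lemma}[\cite{APS}]\label{lem:ci}
With probability at least $1-\delta/2$, we have $|\ip{\tilde\theta^t}{x^t_i}-\bar r^t_i|\le\beta w^t_i$ for all $t\le T$ and all $i$.
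\end{lemma}

\begin{proof}
Let $u^t=\sum_{s<t}\xi^sz^s$. For each $v\in\R^d$, the assumption on the noise makes
\[
\exp\bigl(\ip{v}{u^t}-\tfrac12v^\top(V^t-I)v\bigr)=\prod_{s<t}\exp\bigl(\xi^s\ip{v}{z^s}-\tfrac12\ip{v}{z^s}^2\bigr)
\]
a nonnegative supermartingale starting at $1$. The same holds for its average over $v\sim\mathcal N(0,I)$, which equals $(\det V^t)^{-1/2}\exp\bigl(\frac12\|u^t\|^2_{(V^t)^{-1}}\bigr)$. By Ville's maximal inequality, this average stays below $2/\delta$ with probability at least $1-\delta/2$. In that event $\|u^t\|^2_{(V^t)^{-1}}\le2\ell$ for all $t\le T$. Since $\tilde\theta^t-\theta=(V^t)^{-1}(u^t-\theta)$, Cauchy--Schwarz gives
\[
|\ip{\tilde\theta^t-\theta}{x^t_i}|\le\|u^t-\theta\|_{(V^t)^{-1}}\,w^t_i\le\beta w^t_i. \qedhere
\]
\end{proof}

The next lemma is the determinant argument of \cite{APS}, carried out inside an expectation so that it bounds the expected widths directly.

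\begin{lemma}\label{lem:width}
With probability at least $1-\delta/2$, we have $\sum_{t=1}^T\ip{w^t}{\pi^t}\le\sqrt{2\ell T}$.
\end{lemma}

\begin{proof}
Let $\sigma^t=\sum_i\pi^t_i(w^t_i)^2$. We have $\det V^{t+1}=\bigl(1+\|z^t\|^2_{(V^t)^{-1}}\bigr)\det V^t$, and $1/(1+s)\le1-s/2$ for $s\in[0,1]$. Conditionally on the past and the contexts of round $t$, it follows that
\[
\E\bigl[\det V^t/\det V^{t+1}\bigr]\le1-\sigma^t/2\le e^{-\sigma^t/2}.
\]
Iterating gives $\E\bigl[\exp(\frac12\sum_t\sigma^t)/\det V^{T+1}\bigr]\le1$. By Markov's inequality, $\sum_t\sigma^t\le2\ell$ with probability at least $1-\delta/2$. Two uses of Cauchy--Schwarz give $\sum_t\ip{w^t}{\pi^t}\le\sum_t\sqrt{\sigma^t}\le\sqrt{T\sum_t\sigma^t}$.
\end{proof}

\subsection{The Algorithm}

Let $\Lfull$ be Algorithm~1 with the objective
\[
a^t_i=\ip{\tilde\theta^t}{x^t_i}+\beta w^t_i .
\]
This adds only a ridge regression to each round, so $\Lfull$ runs in polynomial time.

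\begin{theorem}\label{thm:regret}
With probability at least $1-\delta$,
\[
\Regret(\Lfull,T)\le2N+8\ell\sqrt T=O\Bigl(d^2\log\frac{dB}{\epsilon}+d\sqrt T\log\frac T\delta\Bigr).
\]
\end{theorem}

\begin{proof}
The conclusions of Lemmas~\ref{lem:ci} and~\ref{lem:width} hold together with probability at least $1-\delta$. In that event $\bar r^t\le a^t\le\bar r^t+2\beta w^t$ coordinatewise. In a good round, Lemma~\ref{lem:good} gives
\[
\ip{\bar r^t}{\pi^{*t}}\le\ip{a^t}{\pi^{*t}}\le\ip{a^t}{\pi^t}\le\ip{\bar r^t}{\pi^t}+2\beta\ip{w^t}{\pi^t}.
\]
So the good rounds contribute at most $2\beta\sqrt{2\ell T}\le8\ell\sqrt T$, using $\ell\ge1$. By Lemma~\ref{lem:bad}, the bad rounds contribute at most $2N$.
\end{proof}

\begin{theorem}\label{thm:fair}
On every run of $\Lfull$, at most $N$ rounds have an $\epsilon$-unfair pair. In particular,
\[
\Loss(\Lfull,T,\epsilon)\le\binom k2N=O\Bigl(k^2d^2\log\frac{dB}{\epsilon}\Bigr).
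\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:bad} and~\ref{lem:good} hold for every sequence of objectives.
\end{proof}

\section{Conclusion and Future Directions}

The theorem of \cite{GJKR} can be proved without turning errors in individual distances into errors in reward. It is enough that, in most rounds, the current estimate is a mixture of the truth and a candidate that survives the feedback. Our argument uses complete feedback, because Step~3 treats every unreported pair as fair. It would be interesting to find an equally short argument for an oracle that reports only one violation per round, or for a learner that is not given $B$.

\appendix
\section{Generalization to Multiple Actions}

The appendix of \cite{GJKR} lets the learner take any subset of the actions, so that $P=[0,1]^k$ in both the algorithm and the benchmark. Lemmas~\ref{lem:bad} and~\ref{lem:good} need only that $P$ is convex, so Theorem~\ref{thm:fair} is unchanged.

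For the regret, give the regression at most one observation per round. Draw $j$ uniformly from $\{1,\dots,k\}$, independently of everything else. If action $j$ was taken, let $z^t$ and $r^t$ be its context and reward. Otherwise set both to zero. Action $i$ then enters the regression with probability $\pi^t_i/k$, so Lemmas~\ref{lem:ci} and~\ref{lem:width} apply with $\pi^t/k$ in place of $\pi^t$. A bad round costs at most $2k$. The proof of Theorem~\ref{thm:regret} therefore gives regret at most $k\,(2N+8\ell\sqrt T)$ with probability at least $1-\delta$.

\end{document}
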